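# REGULAR PPM: A SQUARE ROOT LAW FOR SAMPLING ON-GRID TONES WITH A FAST PERIODIC RAMP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far below the Nyquist rate a pulse-position-modulation (PPM) converter can run without a random clock. The input consists of $s$ equal tones with random phases and random frequencies on an $N$-point grid. Crossing times carry Gaussian errors at a fixed signal-to-noise ratio, and each ramp sweeps the full input range in a fixed time shorter than $2/\pi$ Nyquist periods. The task is to identify all but a fixed small fraction of the tones.

Let $s\to\infty$ with $s\le N^{2/5-\eta}$ for some fixed $\eta>0$. With a clock locked to the grid, $\Theta((sN)^{2/3})$ crossings are necessary and sufficient. An explicit small detuning reduces this to $\Theta(s^{3/4}N^{1/2})$, and no period and no decoder can improve this order. The leading constants are sharp as the allowed fraction of misses tends to zero. An ideal uniform sampler needs $\Omega(s^{1/3}N^{2/3})$ samples at every period, so the distortion of the ramp gives a polynomial saving.

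***Index Terms*—** Pulse position modulation, compressive sampling, aliasing, lower bounds, lattices

## 1. INTRODUCTION

A PPM converter reports the instants at which a ramp meets its input. Yenduri, Gilbert, Flynn and Naraghi [1] (see also [2]) run it below the Nyquist rate with periodic ramps (regular PPM) and with randomly started ramps (rand PPM). Their theory concerns the random clock, and their evidence against the periodic clock is experimental. With their decoder, regular PPM loses a single tone below 20% of the Nyquist rate, while rand PPM still works at 2%. This leaves open how much a better decoder, or a better period, could achieve.

We answer this question for their multitone test signals, assuming Gaussian timing errors and a ramp steeper than the input. A periodic ramp measures each frequency twice. The progress of the phase from one ramp to the next gives an accurate but aliased value. The motion of the crossing within a ramp gives a rough but unaliased value. In these two coordinates the grid frequencies lie on a planar lattice whose shape is set by the clock. We bound the error from both sides in terms of the shortest lattice vector, and then choose a period that makes the lattice nearly hexagonal.

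Several ingredients have precedents. Uniform samples locate an aliased frequency with error of order $K^{-3/2}$, where $K$ is their number [3]. Aliases can be separated by adding a delayed channel [4] or by modulating the clock [5]. Here the input supplies the modulation itself. The Bessel-function spectrum of a ramp modulator is classical [6], and our last step is Le Cam's one-step estimator [7].

For comparison, random signal-independent sampling times find a tone from logarithmically many samples [8]. Recovery guarantees for time encoders, such as [9], use at least as many events as there are Fourier coefficients in the acquired band. We know of no earlier matching bounds for a sub-Nyquist periodic ramp in noise.

## 2. HARDWARE MODEL

Time is measured in Nyquist periods. The input is
$$x(t)=\sum_{j=1}^s a_j\cos(2\pi n_jt/N+\phi_j),\qquad \tfrac12\sum_j a_j^2=1 .$$
The $n_j$ are uniform on the integers in $[-N/2,N/2]$, the phases are uniform, and all are independent. The amplitudes are deterministic and comparable: $a/R\le a_j\le Ra$, where $a=s^{-1/2}$.

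There are $K$ ramps, with $3\le K\le N$. We take $K$ odd and number the ramps by $|m|\le (K-1)/2$. Ramp $m$ is the line $(t-mT)/\mu$, so it meets the input at a height $y_m$ satisfying
$$y_m=x(mT+\mu y_m).$$
Throughout we assume
$$\pi\mu\sum_j a_j\le\kappa<1. \tag{1}$$
The crossing is then unique, and $\mu=O(a)$. A ramp that sweeps the range $\pm\sum a_j$ in time $D$ satisfies (1) with $\kappa=\pi D/2$. Setting $\mu=0$ gives an ideal uniform sampler.

The time and the height of a crossing come from a single reading of the time-to-digital converter. The decoder therefore receives only
$$z_m=y_m+\xi_m,\qquad \xi_m\ \text{independent } \mathcal N(0,\sigma^2).$$
It knows $N,K,T,s,\mu,\sigma$ and returns a set $\mathcal S$ of at most $s$ integers. Its *miss rate* is the expected fraction of indices $j$ with $|n_j|\notin\mathcal S$. The lower bound also allows it to know the amplitudes. Our algorithms do not use them. We call the clock of [1], $T=N/K$, *locked*.

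The numbers $R,\kappa,\sigma$ are fixed, and constants in $C$, $O(\cdot)$ and $\lesssim$ may depend on them. We write $O_P,o_P$ for bounds in probability and $Q$ for the standard Gaussian tail. Integrals over phases use probability measure.

## 3. LOWER BOUND AND RECONSTRUCTION ALGORITHMS

### 3.1. The measurement map

Let $\ell^2=(K^2-1)/12$ and $u_m=m/\ell$. The $u_m$ are bounded, with mean 0 and mean square 1. Put
$$\nu_j=2\pi\ell\, n_jT/N,\qquad \Omega_j=2\pi\mu\, n_j/N\in[-\pi\mu,\pi\mu].$$
Then $y_m=Y(\phi+u_m\nu)$, where $Y(\psi)$ solves
$$Y=X(\psi+\Omega Y),\qquad X(\chi)=\sum_j a_j\cos\chi_j .$$
Only $\nu_j$ modulo $2\pi\ell$ matters. For $\mu>0$, each pair $(\nu_j,\Omega_j)$ lies on the lattice
$$\Lambda_T=\{v(n,k):n,k\in\mathbb Z\},\qquad v(n,k)=\big(2\pi\ell(nT/N-k),\ 2\pi\mu n/N\big).$$
Let $d(T)$ be the length of its shortest nonzero vector. Its determinant is $4\pi^2\ell\mu/N$ for every $T$. Hermite's bound for planar lattices, $d^2\le(2/\sqrt3)\det$ [10], gives
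$$d(T)\le d_*:=2\pi\sqrt{\mu K/(3N)}. \tag{2}$$

We also treat $p=(\log a_j,\phi_j,\nu_j,\Omega_j)_{j\le s}$ as a free parameter in $\mathbb R^{4s}$. Write
$$\chi=\psi+\Omega Y,\qquad \rho=1+\sum_j a_j\Omega_j\sin\chi_j\in[1-\kappa,1+\kappa].$$
By implicit differentiation, the Jacobian $J(p)$ of $p\mapsto y(p)$ has, in row $m$ and block $j$, the entries
$$\frac{a_j}{\rho}\big(\cos\chi_j,\ -\sin\chi_j,\ -u_m\sin\chi_j,\ -Y\sin\chi_j\big). \tag{3}$$
The map $\psi\mapsto\chi$ is a diffeomorphism of the torus with inverse $\chi-\Omega X(\chi)$. Thus $Y=X(\chi)$ and $d\psi=\rho\,d\chi$. In particular,
$$\int e^{tY}d\psi\le 2e^{t^2/2}\qquad(t\in\mathbb R). \tag{4}$$
Finally, define
$$\tau_j^2=\frac{2\sigma^2}{a_j^2K},\qquad \gamma_j^2=1-\frac{a_j^2}{4}\in[\tfrac12,1].$$

**Lemma 1** *For any $\nu$, any $\Omega\in[-\pi\mu,\pi\mu]^s$ and any $b\in\mathbb R^{4s}$,*
$$\mathbb E_\phi\|Jb\|^2=(1+O(\mu))\,\frac K2\sum_j a_j^2\big(b_{j1}^2+b_{j2}^2+b_{j3}^2+\gamma_j^2b_{j4}^2\big).$$

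**Proof:** Write $(Jb)_m=V_m(\chi)/\rho$, so that its second moment is $\int V_m^2\rho^{-1}d\chi$. First omit the factor $\rho^{-1}$.

The functions $\cos\chi_j$, $\sin\chi_j$, $u_m\sin\chi_j$ and $X\sin\chi_j$ are mutually orthogonal when averaged over $m$ and $\chi$. For the last family this follows by adding $\pi$ to all coordinates, or by changing the sign of one coordinate. Their mean squares are $\frac12,\frac12,\frac12$ and
$$\tfrac12(1-a_j^2/2)+a_j^2/8=\gamma_j^2/2 .$$
This gives the main term.

Next, $\|\rho^{-1}-1\|_2\lesssim\mu$. The Khintchine and Hölder inequalities give $\|V_m\|_4^2\lesssim a^2\|b\|^2$. By Cauchy–Schwarz, restoring $\rho^{-1}$ changes the total by $O(\mu Ka^2\|b\|^2)$. ∎

### 3.2. A lower bound for every period

**Theorem 2** *For $\mu>0$ and every $T>0$, every decoder has miss rate at least*
$$\frac1s\sum_j Q\Big((1+C\mu)\frac{d(T)}{2\tau_j}\Big)-C\Big(\frac sN+\frac{d(T)}\mu\Big).$$

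**Proof:** We show that for $\mu\ge0$ and any $v=v(q,k)$ with $q\ge1$, the miss rate is at least
$$\frac1s\sum_j Q\Big((1+C\mu)\frac{|v|}{2\tau_j}\Big)-C\,\frac{s+q}N. \tag{5}$$
This suffices. Since $d_*<2\pi\ell$, a shortest vector has $q\ne0$, and then $|q|/N\le d(T)/(2\pi\mu)$.

Cut the frequency grid into blocks of $2q$ consecutive integers. Let $n\mapsto n'$ exchange the two halves of each full block by shifts of $\pm q$, and fix the leftover integers. This involution preserves the uniform law.

Call $j$ *exceptional* if $|n_j|$ or $|n_j'|$ occurs more than once in the list $|n_1|,|n_1'|,\dots,|n_s|,|n_s'|$. Each $j$ is exceptional with probability $O((s+q)/N)$. Let $Z$ count the exceptional indices, $M$ the misses, and $M'$ the indices with $|n_j'|\in\mathcal S$. Since $|\mathcal S|\le s$, we have $(s-M)+M'\le s+2Z$. Hence
$$M\ge\tfrac12(M+M')-Z. \tag{6}$$

Let $y^{(j)}$ and $z^{(j)}$ be the noiseless and noisy outputs after $n_j$ is replaced by $n_j'$. Put $D_j=\|y-y^{(j)}\|$. By the involution, index $j$ contributes to $\mathbb E(M+M')$ the amount
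$$\Pr\big(|n_j|\notin\mathcal S(z)\big)+\Pr\big(|n_j|\in\mathcal S(z^{(j)})\big).$$
Given all frequencies and phases, these are the two errors of a test between Gaussian vectors whose means are $D_j$ apart. Their sum is at least $2Q(D_j/2\sigma)$.

If $n_j'\neq n_j$, the replacement moves $(\nu_j,\Omega_j)$ by $\pm v$, with $\nu_j$ taken modulo $2\pi\ell$. Along this segment $\Omega_j$ stays in $[-\pi\mu,\pi\mu]$. Integrating the derivative along the segment, and using Cauchy–Schwarz and Lemma 1, we get
$$\mathbb E D_j^2\le(1+C\mu)\,Ka_j^2|v|^2/2 .$$
The function $t\mapsto Q(\sqrt t)$ is convex and decreasing. Jensen's inequality and (6) now give (5). ∎

### 3.3. ALGORITHM 1: Pulse width periodogram

In the rest of Section 3 we consider any sequence of problems such that, for a fixed $\eta>0$,
$$K\to\infty,\qquad 0<\mu\to0,\qquad s^2\le K^{1-\eta},\qquad T=\frac N{K+\delta}\ \text{ with } 0\le\delta\le1. \tag{7}$$
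The condition $\mu\to0$ follows from (1) whenever $s\to\infty$. Define
$$g_\lambda(z)=\frac{1-e^{-i\lambda z+\lambda^2\sigma^2/2}}{i\lambda},\qquad S(\nu,\lambda)=\frac1K\sum_m g_\lambda(z_m)e^{-i\nu u_m}.$$
The function $g_\lambda(z)$ is entire in $\lambda$, with $g_0(z)=z$. It is chosen so that
$$\mathbb E_\xi\, g_\lambda(y+\xi)=\int_0^y e^{-i\lambda t}dt,$$
which is the Fourier transform of a pulse of width $y$.

> **INPUT:** $z$, $s$, $\sigma$.
>
> **OUTPUT:** an estimate $\hat p$ of $p$.
>
> **Identification:** For $j=1,\dots,s$, let $\nu_j^\circ$ maximize $|S(\nu,0)|$ on the circle $\mathbb R/2\pi\ell\mathbb Z$, among points at distance at least $\log K$ from all earlier $\pm\nu_k^\circ$.
>
> **Estimation:** Let $(\hat\nu_j,\hat\Omega_j)$ maximize $|S(\nu,\lambda)|$ over $|\nu-\nu_j^\circ|\le\frac12$, $|\lambda|\le\frac12$. Set $\hat a_je^{i\hat\phi_j}=2S(\hat\nu_j,\hat\Omega_j)$.

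The outputs $y_m$ are unchanged if we permute the tones, negate a triple $(\phi_j,\nu_j,\Omega_j)$, or shift $\phi_j$ or $\nu_j$ by its period. We compare $\hat p$ with $p$ after the best such relabeling.

**Theorem 3** *Under (7), $\|\hat p-p\|^2=O_P(s^2/K)$.*

### 3.4. Analysis of ALGORITHM 1

We need to replace averages over ramps by averages over phases. The difficulty is that every crossing depends on every tone, and that $\nu_j$ and $\Omega_j$ are both determined by $n_j$.

**Lemma 4** *Let $T$ be as in (7), let the $w_m$ be bounded deterministic weights, and let $F(\psi;\Omega)$ be smooth, with mean $\bar F(\Omega)$ over $\psi$. Then*
$$\mathbb E\Big|\frac1K\sum_m w_m\big(F(\phi+u_m\nu;\Omega)-\bar F(\Omega)\big)\Big|^2\lesssim\frac1K\sum_{l=1}^s\sup_{\Omega}\Big(\|\partial_{\psi_l}F\|_2^2+\mu^2\|\partial_{\psi_l}\partial_{\Omega_l}F\|_2^2\Big),$$
*where the norms are in $L^2(d\psi)$ and the supremum is over $[-\pi\mu,\pi\mu]^s$.*

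*The right side is $O(1/K)$ if $F$ is a function of $Y,\rho,\chi_j,\chi_k,\psi_j$, for two fixed indices $j,k$, whose derivatives up to order two in these arguments are $O(e^{C|Y|})$.*

**Proof:** Put $\theta_l=\nu_l/\ell=2\pi n_l/(K+\delta)$. The grid is covered by $O(N/K)$ runs of $K$ consecutive integers. Within each run, the values of $\theta_l$ are $2\pi/(K+1)$-separated on the circle. The large sieve [11] bounds the sum of $|P|^2$ over $\beta$-separated points by $O(\deg P+1/\beta)\|P\|_2^2$, for any trigonometric polynomial $P$. Therefore, for every integer $q\ne0$,
$$\mathbb E\Big|\sum_m c_me^{iqm\theta_l}\Big|^2\lesssim|q|\sum_m|c_m|^2. \tag{8}$$

Group the Fourier series of $F$ by the last coordinate on which a term depends:
$$F-\bar F=\sum_l\sum_{q\ne0}F_{l,q}(\psi_1,\dots,\psi_{l-1};\Omega)\,e^{iq\psi_l}.$$
Given the frequencies, the contributions of different pairs $(l,q)$ are orthogonal in $\phi$. The contribution of $(l,q)$ has modulus $|P(\theta_l,\Omega_l)|$, where
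$$P(\theta,\Omega_l)=\frac1K\sum_m w_mF_{l,q}(\phi_{<l}+m\theta_{<l};\Omega)\,e^{iqm\theta}.$$
By the fundamental theorem of calculus,
$$|P(\theta_l,\Omega_l)|^2\lesssim\frac1{\mu}\int_{-\pi\mu}^{\pi\mu}\big(|P(\theta_l,t)|^2+\mu^2|\partial_tP(\theta_l,t)|^2\big)dt .$$
The right side depends on $n_l$ only through $\theta_l$, so (8) applies. Now average over the phases and sum over $q$, using
$$\sum_q|q|\,\|F_{l,q}\|_2^2\le\|\partial_{\psi_l}F\|_2^2$$
and the same inequality for $\partial_{\Omega_l}F$. This proves the first claim.

For the second claim, (3) and (1) show that the first two $\psi_l$-derivatives of $Y$, of $\rho$, and of each $\chi_k$ with $k\ne l$ are $O(a)$. Those of $\chi_l$ are $O(1)$. On $Y$ and $\chi$ we have $\partial_{\Omega_l}=Y\partial_{\psi_l}$, while
$$\partial_{\Omega_l}\rho=a_l\sin\chi_l+Y\partial_{\psi_l}\rho .$$
By the chain rule and (4), term $l$ of the sum is $O(1)$ for $l\in\{j,k\}$ and $O(a^2)$ otherwise. Since $sa^2=1$, the sum is $O(1)$. ∎

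**Proof of Theorem 3:** Let $W(\nu)=K^{-1}\sum_me^{-i\nu u_m}$. With $|\nu|$ denoting distance from zero on the circle, this Dirichlet kernel satisfies
$$|W(\nu)|\lesssim(1+|\nu|)^{-1},\qquad |W(\nu)|\le1-c\min(1,\nu^2).$$
By the covering used in Lemma 4, $\nu_j$ falls in a given arc of length $t\ge1$ with probability $O(t/K)$. The $2s$ points $\pm\nu_j$ are therefore $K^{\eta/2}$-separated, except with probability $O(K^{-\eta/2})$.

*Identification.* Put $X_r=(\Omega\cdot\nabla)^rX$. By Khintchine's inequality, each fixed finite $L^p$ norm of $X_r$ is $O(\mu^r)$. Taylor's formula at $\psi$ and (1) give
$$Y=X+YX_1+\tfrac12Y^2X_2+O(\mu^2|Y|^3).$$
With (4), this yields $\|Y-X\|_2\lesssim\mu$, and then
$$\|Y-X-XX_1\|_1\lesssim\mu^2=o(a).$$
So this remainder contributes $o_P(a)$ to $\sup_\nu|S(\nu,0)|$. The noise contributes $O_P(\sqrt{\log K/K})$, which is also $o_P(a)$.

To treat $XX_1$, use signed indices with $(\phi,\nu,\Omega)_{-j}=-(\phi,\nu,\Omega)_j$. Its contribution is
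$$H(\nu)=\sum_{j\ne-k}b_{jk}\,e^{i(\phi_j+\phi_k)}W(\nu-\nu_j-\nu_k),\qquad |b_{jk}|\lesssim\mu a^2,$$
because the terms with $j=-k$ cancel. For separated frequencies, $V(\nu)=\mathbb E_\phi|H(\nu)|^2$ satisfies
$$\sup V\lesssim\mu^2a^4s=\mu^2a^2,\qquad \int V\,d\nu\lesssim\mu^2a^4s^2=\mu^2 .$$
Nikolskii's inequality gives $\sup|H|^4\lesssim\int|H|^4d\nu$. A polynomial of degree two in independent uniform phases has $L^4$ norm at most a constant times its $L^2$ norm [12]. Hence
$$\mathbb E_\phi\sup|H|^4\lesssim\int V^2d\nu\lesssim\mu^4a^2=o(a^4).$$

Only the term $X$ remains. By separation, all its spectral lines except the one nearest to $\nu$ contribute $O(aK^{-\eta/2}\log K)$ in total. Thus, uniformly in $\nu$,
$$|S(\nu,0)|=\tfrac12a_j|W(\nu\mp\nu_j)|+o_P(a),$$
where $\pm\nu_j$ is the nearest line. Once a line has been found, its contribution outside the excluded arcs is $O(a/\log K)$. Each step therefore selects a new pair of lines. After relabeling, $\max_j|\nu_j^\circ-\nu_j|=o_P(1)$.

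*Estimation.* Fix complex $\zeta,\lambda$ of modulus at most 2. We apply Lemma 4 with
$$w_m=e^{-i\zeta u_m},\qquad F=e^{-i\psi_j}\int_0^Ye^{-i\lambda t}dt .$$
To compute $\bar F$, write the integral as $\int e^{-i\lambda t}(1_{t<Y}-1_{t<0})\,dt$. By (1), $t<Y$ exactly when $t<X(\psi+\Omega t)$. Translating $\psi$ by $\Omega t$ for each $t$ gives $\bar F=f_j(\Omega_j-\lambda)$, where
$$f_j(w)=\int e^{-i\psi_j}\,\frac{e^{iwX(\psi)}-1}{iw}\,d\psi=\frac{\mathrm J_1(a_jw)}{w}\prod_{k\ne j}\mathrm J_0(a_kw).$$
The product formulas for the Bessel functions $\mathrm J_0,\mathrm J_1$ show that $f_j=O(a)$ on bounded complex sets. They also give
$$f_j(0)=a_j/2,\qquad 0<f_j(w)\le\tfrac12a_je^{-w^2/4}\quad(-1\le w\le1).$$

Given the input, the noise terms in $S$ are independent and centered, with variances $O(e^{C|y_m|})$. Together with (4) and Lemma 4, this gives
$$S(\nu_j+\zeta,\lambda)=e^{i\phi_j}W(\zeta)f_j(\Omega_j-\lambda)+E_j(\zeta,\lambda),\qquad \mathbb E|E_j|^2\lesssim1/K. \tag{9}$$
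Let $e_j$ be the supremum of $|E_j|+|\nabla E_j|$ over $|\zeta|,|\lambda|\le1$. Since $E_j$ is entire, Cauchy's formula gives $\mathbb Ee_j^2\lesssim1/K$. Hence $\sum_je_j^2=O_P(s/K)$, and in particular $\max_je_j=o_P(a)$.

With probability tending to one, every search box contains its true point $(\nu_j,\Omega_j)$. At distance $r$ from that point within the box, the squared modulus of the main term in (9) has dropped by at least $ca^2r^2$. Its difference from $|S|^2$ has gradient $O(ae_j)$. The maximizer therefore has $r\lesssim e_j/a$.

By (9), $\hat a_je^{i\hat\phi_j}=a_je^{i\phi_j}+O(e_j)$. So all four coordinates of tone $j$ have error $O(e_j/a)$. Summing the squares proves the theorem. ∎

### 3.5. ALGORITHM 2: One Newton step and lattice rounding

In Algorithm 1 the other tones act as extra noise. One joint least squares step removes their effect. We use the standard device of splitting Gaussian data into two independent copies.

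> **INPUT:** $z$, the converter parameters, and a constant $L\ge1$.
>
> **OUTPUT:** a set of at most $s$ frequencies.
>
> **Splitting:** Draw $\xi^*$ independently, with the law of $\xi$. Set $z'=z+L\xi^*$ and $z''=z-\xi^*/L$.
>
> **Estimation:** Obtain $\hat p$ by running Algorithm 1 on $z'$ with noise variance $(1+L^2)\sigma^2$. Set $\tilde p=\hat p+J(\hat p)^{+}(z''-y(\hat p))$, where $^+$ denotes the pseudoinverse.
>
> **Rounding:** For each $j$, find the point $v(n,k)\in\Lambda_T$ nearest to $(\tilde\nu_j,\tilde\Omega_j)$ and output $|n|$.

If any step is undefined, the algorithm returns the empty set.

**Theorem 5** *Under (7), for fixed $L$, Algorithm 2 has miss rate at most*
$$\frac6s\sum_jQ\Big(\frac{\gamma_j}{\sqrt{1+L^{-2}}}\cdot\frac{d(T)}{2\tau_j}\Big)+o(1).$$

**Proof:** *The Jacobian at $p$.* By (3) and Lemma 4, each entry of $J^{\mathsf T}J/(Ka^2)$ differs from its phase average by $O(1/K)$ in mean square. There are $16s^2=o(K)$ entries, so the difference is $o_P(1)$ in operator norm. By Lemma 1,
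$$\|J(p)b\|^2\ge(1-o_P(1))\frac K2\sum_ja_j^2\gamma_j^2|b_j|^2\quad\text{for all }b=(b_j)\in(\mathbb R^4)^s, \tag{10}$$
and $\|J(p)\|\lesssim a\sqrt K$ with probability tending to one. By (4) we may also assume $\max_m|y_m|\le\log K$.

*The Jacobian near $p$.* Put $\Delta=\|\hat p-p\|$, which is $O_P(K^{-\eta/2})$ by Theorem 3. Let $\|p'-p\|\le\Delta$. Then $\sum a_j'|\Omega_j'|\le\kappa+O(\Delta)$, so the crossings at $p'$ are still unique.

At the old crossing height, the right side of the crossing equation changes by $O(\Delta\log K)$, by Cauchy–Schwarz. The slope bound then shows that $y_m$ changes by $O(\Delta\log K)$. Since $\|\Omega\|\le\pi\mu\sqrt s=O(1)$, the vector $\chi$ in each row also changes by $O(\Delta\log K)$ in Euclidean norm. The same bound follows for $\rho$.

By (3), $J$ consists of four products of the form
$$\text{(diagonal matrix)}\times\text{(matrix of }\cos\chi_j\text{ or }\sin\chi_j)\times\operatorname{diag}(a_j).$$
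The first factor has entries $\pm1/\rho$, $-u_m/\rho$ or $-y_m/\rho$. Its norm is $O(\log K)$ and it changes by $O(\Delta\log^2K)$. The middle factor has norm $O(\sqrt K)$ at $p$, by the bound on $\|J(p)\|$. It changes by $O(\sqrt K\Delta\log K)$ in Frobenius norm. The last factor changes by $O(a\Delta)$. Therefore
$$\|J(p')-J(p)\|\lesssim a\sqrt K\,\Delta\log^2K=o_P(a\sqrt K). \tag{11}$$
In particular, (10) also holds for $J(\hat p)$.

*The Newton step.* Let $\xi''=z''-y(p)$. By Taylor's formula, (10) and (11),
$$\tilde p-p=J(\hat p)^+\xi''+r,\qquad \|r\|\lesssim\Delta^2\log^2K .$$
Since $\tau_j^2\asymp s/K$, Theorem 3 gives
$$\frac1s\sum_j\frac{|r_j|^2}{\tau_j^2}=O_P\Big(\frac{s^2\log^4K}{K}\Big)=o_P(1).$$
Thus $|r_j|=o(\tau_j)$ for all but a vanishing expected fraction of the tones.

The vector $\xi''$ is independent of $(p,z')$, and its entries have variance $(1+L^{-2})\sigma^2$. Conditionally on $(p,z')$, the term $J(\hat p)^+\xi''$ is a centered Gaussian vector. By (10), its variance in any unit direction within block $j$ is at most
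$$(1+o_P(1))(1+L^{-2})\,\tau_j^2/\gamma_j^2 .$$
The Voronoi cell of a planar lattice has at most six sides, and the line through each side is at distance at least $d(T)/2$ from the center. A union bound over the sides finishes the proof. ∎

## 4. RESULTS AND DISCUSSION

**Choosing the period.** Theorems 2 and 5 reduce the design of the clock to making $d(T)$ large.

**Lemma 6** *Let $K\to\infty$ and $\mu\to0$. The locked clock eventually has $d(T)=2\pi\mu K/N$. The clock*
$$T=\frac{N}{K+\delta},\qquad \delta=\frac1{h+1/2},\qquad h=\Big\lceil\sqrt{N/(4\mu K)}\Big\rceil \tag{12}$$
*has $d(T)=(1-o(1))\,d_*$.*

**Proof:** For the locked clock, a lattice vector either is a multiple of $v(K,1)=(0,2\pi\mu K/N)$ or has first coordinate of modulus at least $2\pi\ell/K>1$. This gives the first claim.

For (12), the vectors $v(K,1)$ and $v(hK+1,h)$ form a basis, because their integer coordinates have determinant $-1$. We have $h\to\infty$, $1-h\delta=\delta/2$ and $\mu K/N\sim\delta^2/4$. Hence $d_*\sim\pi\delta/\sqrt3$, and substitution gives
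$$\frac{v(K,1)}{d_*}\to(-1,0),\qquad \frac{v(hK+1,h)}{d_*}\to\Big(\frac12,\frac{\sqrt3}2\Big).$$
The limit is a basis of the hexagonal lattice with minimum distance 1. ∎

**Number of crossings.** Let $K_{\rm best}$ be the least $K$ for which some period and some decoder have miss rate at most $\varepsilon$. Define $K_{\rm lock}$ in the same way for the locked clock.

**Corollary 7** *Fix $0<\varepsilon\le1/4$, $\eta>0$ and a ramp duration $0<D<2/\pi$. Take equal amplitudes and $\mu=D/\sqrt{8s}$, and let $s\to\infty$. Then*
$$K_{\rm best}=\frac{\sqrt3\,\sigma\,\alpha_1}{\pi}\sqrt{\frac{sN}{\mu}}=\Theta\big(s^{3/4}N^{1/2}\big)\qquad\text{if } s\le N^{2/5-\eta},$$
$$K_{\rm lock}=\Big(\frac{\sigma\,\alpha_2}{\pi\mu}\Big)^{2/3}(sN^2)^{1/3}=\Theta\big((sN)^{2/3}\big)\qquad\text{if } s\le N^{1/2-\eta},$$
*where $Q^{-1}(\varepsilon)-o(1)\le\alpha_1,\alpha_2\le Q^{-1}(\varepsilon/6)+o(1)$. The clock (12) attains the upper bound on $K_{\rm best}$.*

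**Proof:** Here $\tau_j^2=\sigma^2s/K$ and $\gamma_j\to1$. The displayed values of $K$ solve $d/(2\tau_j)=\alpha$, with $d=d_*$ and $d=2\pi\mu K/N$ respectively.

For fixed $\alpha>0$, the stated ranges of $s$ make $s^2/K$, $K/N$ and $d/\mu$ polynomially small in $N$. Theorem 2, with (2) or the vector $v(K,1)$, rules out any fixed $\alpha<Q^{-1}(\varepsilon)$. It also rules out every smaller $K$, since the resulting bound improves as $K$ decreases. Theorem 5 with large $L$, together with Lemma 6, achieves any fixed $\alpha>Q^{-1}(\varepsilon/6)$. ∎

Both limits on $\alpha_1$ and $\alpha_2$ are asymptotic to $\sqrt{2\log(1/\varepsilon)}$. The leading constants are therefore sharp when $\varepsilon\to0$ after $N\to\infty$.

**A fixed number of tones.** Theorem 5 holds along every sequence satisfying (7). Its $o(1)$ term is thus uniformly small once $\mu$ and $1/K$ are small, and the same is true in Lemma 6. For fixed $s$ and $\varepsilon\le1/4$, and a fixed sufficiently steep ramp, it follows that
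$$K_{\rm best}=\Theta(N^{1/2}),\qquad K_{\rm lock}=\Theta(N^{2/3}).$$
This includes a single tone. The two lower bounds hold for every ramp satisfying (1).

**Comparison with an ideal sampler.** Set $\mu=0$ and let $c$ be a small constant. For large $N$ and any $T$, Dirichlet's theorem gives $1\le q\le cN$ and $k$ with $|qT/N-k|=O(1/N)$. Then $|v(q,k)|=O(K/N)$. For $s\le cN$, inequality (5) shows that a miss rate of at most $1/4$ requires
$$K\gtrsim s^{1/3}N^{2/3}.$$
Throughout the range of the first part of Corollary 7, the detuned PPM therefore beats every ideal uniform sampler by a power of $N$. The two expressions meet at $s=N^{2/5}$.

**Scope.** The gain from detuning uses the fact that the frequencies lie exactly on the grid and that $T$ is known exactly. We have not treated slow ramps with several crossings, noise that enters before the comparator, or deterministic quantization. In particular, the 20% figure in [1] comes from a finite experiment with quantization only, and our asymptotic results do not predict its value.

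## 5. CONCLUSION

For random on-grid tones, steep ramps and Gaussian timing errors, regular PPM can operate at a vanishing fraction of the Nyquist rate in the sparsity ranges above. Its own distortion identifies the aliases. Adding a small fraction of one clock cycle per block lowers the exponent of $N$ from $2/3$ to $1/2$. No choice of period or decoder lowers it further, so in this model a logarithmic number of crossings requires unequally spaced ramps.
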